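# The Heavy-Traffic Delay Limit of Two Adaptive Relays with Strong Multipacket Reception

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cooperative network of Dimitriou and Pappas, each of two relays adapts its transmission probability to one bit, which says whether the other relay is empty. We determine how far this bit can reduce the weighted delay in heavy traffic. We assume fixed transmission powers, geometric own traffic and strong multipacket reception (MPR). The load approaches a face of the capacity region on which one relay must almost always transmit, and work is more expensive to hold at that relay.

Let $\varepsilon$ be the spare capacity. The best memoryless adaptive policy then exceeds the centralized optimum by a constant factor. Over all protocols that use the status bits, channel feedback and unlimited memory, the smallest excess is $(g+o(1))K\varepsilon^{-2/3}$. Here $K$ is explicit, and $g\in(1,6^{1/3}]$ is a universal constant defined by a Brownian control problem. The status bit and a timer attain this order. The constant is attained, even without status bits, if the relays hear all acknowledgments and learn after each slot who transmitted. In contrast, a bit that reports a logarithmic queue threshold leaves an excess of only $O(\log(1/\varepsilon))$.

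## 1. Introduction

In a cooperative random access network, relays store the packets that the sources fail to deliver and forward them later. The relays interfere with each other, so each of them benefits from knowing something about the other's queue. Dimitriou and Pappas [1] provide one bit for this purpose: a relay transmits more aggressively when its neighbor is empty. They derive the stability region for general MPR and the mean delays for the capture channel.

This raises the question of how much lower the delay could be if the same bit were used in the best possible way. When time sharing is the best use of the channel, the bit is exactly what a priority rule needs. Under strong MPR the situation changes. An empty relay can then mean lost capacity, and the bit reports this event only after it has occurred. We quantify the resulting delay.

### 1.1. Related work

Stability and delay of two-user ALOHA with MPR were studied in [2], and status-dependent transmission probabilities in [1,3]. These works analyze memoryless policies. Scheduling from empty/non-empty information on conflict graphs is treated in [4]. For the collision channel, [5] obtains full throughput from common feedback, and [6] designs low-delay protocols with reduced state exchange. To our knowledge, no earlier work gives a delay lower bound, beyond the centralized one, for all status-based protocols on an MPR channel.

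With full information, our model resembles the parallel-server system of Harrison [7], in which an expensive buffer must be kept short without being starved. Logarithmic safety stocks solve such problems [8,9]. Proposition 1 adapts that known idea and serves only as a benchmark.

Cube-root laws for Brownian control with fixed costs go back to Miller and Orr [10], whose band policy gives our upper bound on $g$. Event-triggered reports are studied in [11] and, for queues, in [12]. Carrying information in the timing of events is also a known idea [13]. Our preparatory lemmas use the drift and transform methods [14,15].

### 1.2. Contribution

Our main results concern two relays under assumptions (A1)–(A3) of Section 2.4.

#### 1.2.1. Memoryless adaptation

No choice of the four transmission probabilities in [1] is asymptotically optimal (Theorem 1). The loss factor grows linearly with the ratio of the weights given to the two relays.

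#### 1.2.2. General status protocols

We find the exact second-order term of the best achievable delay (Theorem 2). The lower bound allows unlimited memory, shared randomness and deliberate signaling through the channel. We also construct a protocol that matches it. Thus memory removes the first-order loss of the policy in [1], but an excess of order $\varepsilon^{-2/3}$ is unavoidable.

Section 2 presents the model. Section 3 treats the benchmarks and the memoryless policies, and Section 4 treats general protocols. Section 5 evaluates the constants in an example. The proofs are in the appendices.

## 2. Model description and notation

### 2.1. Network model

Time is slotted. Saturated sources send packets to a destination with the help of relays $R_1$ and $R_2$, which have infinite buffers. The destination listens to the relays only when all sources are silent. The relay queues start empty and satisfy

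$$N_{i,n+1}=N_{i,n}-D_{i,n}+X_{i,n}+Y_{i,n},\qquad i=1,2 .$$

Here $D_{i,n}\in\{0,1\}$ counts departures and $Y_{i,n}$ counts stored source packets. The own arrivals $X_{i,n}$ are independent and geometric on $\{0,1,\dots\}$, with means $\widehat\lambda_i>0$. We write $\lambda_i=\widehat\lambda_i+EY_{i,n}$ and $\sigma^2=\widehat\lambda_1(1+\widehat\lambda_1)$.

### 2.2. Physical layer model

Source activity and fading are described by an i.i.d. sequence $\omega_n$ with finitely many values, independent of the own arrivals. The variable $\omega_n$ determines $Y_{1,n}$ and $Y_{2,n}$. It also determines which packets are decoded for each possible set $\mathcal T_n$ of transmitting relays. Source packets are stored only in slots in which no relay packet can be decoded.

Relay $R_i$ succeeds with probability $\mu_i$ when it transmits alone, and with probability $m_i\in(0,\mu_i]$ when both relays transmit. With two sources, in the notation of [1],

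$$\mu_i=\bar t_1\bar t_2P_s(R_i,D,\{R_i\}),\qquad m_i=\bar t_1\bar t_2P_s(R_i,D,\{R_1,R_2\}).$$

Powers are fixed, so $P_s^*=P_s$. The two decoding events may be dependent.

### 2.3. Transmission policies

Only non-empty relays can transmit, and $\mathcal T_n$ is chosen before $\omega_n$ and $X_{i,n}$ are known. Packets carry no control information for the other relay. Policies may be randomized and may depend on all model parameters. We compare three classes.

1. A *centralized policy* may use the entire past.
2. In a *status protocol*, each relay uses its own past arrivals and the public history. The public history contains the bits $1\{N_{i,t}>0\}$ for $t\le n$. It also contains the sets $\mathcal T_t$ and the acknowledgments $D_{i,t},Y_{i,t}$ for $t<n$.
3. A *memoryless policy* is a policy of [1]. A non-empty $R_i$ transmits with probability $\alpha_i$ if the other relay is non-empty, and with probability $\alpha_i^*\ge\alpha_i$ otherwise.

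For weights $c_1,c_2>0$, the cost of a policy is

$$J=\limsup_{n\to\infty}\frac1n\sum_{t<n}E[c_1N_{1,t}+c_2N_{2,t}].$$

By Little's law, equal weights correspond to the mean packet delay, and $c_i=1/\lambda_i$ to the sum of the two relay delays. The infima of $J$ over the three classes are denoted by $J_c\le J_s\le J_m$.

### 2.4. The heavy-traffic regime

Put $w=(\mu_1-m_1)/m_2$. We make three assumptions.

- **(A1)** $m_1/\mu_1+m_2/\mu_2>1$.
- **(A2)** $m_1<\lambda_1<\mu_1$, and $\varepsilon:=\mu_1-\lambda_1-w\lambda_2$ decreases to zero as $\widehat\lambda_2$ increases. All other parameters are fixed.
- **(A3)** $c_1>c_2/w$.

Assumption (A1) is strong MPR. It is the strict form of the convexity condition in [1, Remark 1], with all transmission probabilities equal to one. Under (A2), the rates approach the open segment between $(\mu_1,0)$ and $(m_1,m_2)$. For equal weights, (A3) reads $m_1+m_2<\mu_1$.

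The *workload* is $V=N_1+wN_2$. Its expected increment is $U-\varepsilon$, where the *loss* $U$ is

$$U=\begin{cases}0,&R_1\text{ transmits},\\ \kappa:=\mu_1-w\mu_2,&\text{only }R_2\text{ transmits},\\ \mu_1,&\text{neither transmits}.\end{cases}$$

Assumption (A1) says that $\kappa>0$. Moreover,

$$c_1N_1+c_2N_2=aV+bN_1,\qquad a=c_2/w,\quad b=c_1-a,$$

and (A3) says that $b>0$. So $R_1$ should be kept short, but every slot in which it is silent loses capacity.

Let $q(\mathcal T)$ be the second moment of the workload increment when the set $\mathcal T$ transmits. Define

$$\alpha_0=\frac{\mu_1-\lambda_1}{\mu_1-m_1},\qquad s^2=\lim_{\varepsilon\to0}\big[(1-\alpha_0)\,q(\{R_1\})+\alpha_0\,q(\{R_1,R_2\})\big].$$

**Table 1. Basic notation**

| Symbol | Explanation |
|---|---|
| $\varepsilon$ | Spare capacity |
| $V,\ U$ | Workload, and capacity lost in a slot |
| $\kappa$ | Loss when only $R_2$ transmits |
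| $a,\ b$ | Cost of workload, and surcharge for holding it at $R_1$ |
| $\sigma^2,\ s^2$ | Variance per slot of the own arrivals at $R_1$, and of the workload |
| $\delta,\ C$ | Positive constants, independent of $\varepsilon$, that may change from line to line |

## 3. Delay analysis: Benchmarks and memoryless policies

### 3.1. Workload identity and preparatory results

For a policy with $J<\infty$, let $\pi$ be any limit point of the time-averaged laws of $(N_{1,t},N_{2,t},\mathcal T_t)$. Define the *excess cost* $\Xi$, a scale function $H$ and a constant $K$ by

$$\Xi=\frac{aVU}{\varepsilon}+bN_1,\qquad H(v)=\Big(\frac{a\kappa\sigma^2v}{b\varepsilon}\Big)^{1/3},\qquad K=\Gamma(4/3)\Big(\frac{ab^2\kappa\sigma^2s^2}{2}\Big)^{1/3}.$$

**Lemma 1.** *Assume (A1) and (A2). Uniformly over policies with $J<\infty$,*

$$E_\pi U=\varepsilon,\qquad E_\pi V=\frac{s^2}{2\varepsilon}+\frac{E_\pi[VU]}{\varepsilon}+O(1), \tag{1}$$

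$$J\ge E_\pi[c_1N_1+c_2N_2]=\frac{as^2}{2\varepsilon}+E_\pi\Xi+O(1). \tag{2}$$

*Also $E_\pi e^{-zV}\le C\varepsilon/z$ for $0<z\le1$, and hence $\pi(V\le x)\le C\varepsilon x$ for $x\ge1$.*

**Lemma 2.** *Assume (A1)–(A3). If $E_\pi\Xi=o(1/\varepsilon)$ along a sequence of policies, then $\varepsilon V$ converges in law to an exponential variable with mean $s^2/2$, and $bE_\pi H(V)\sim K\varepsilon^{-2/3}$.*

*Proof.* See Appendix A. ∎

All policies constructed below are regenerative, so (2) holds with equality for them.

### 3.2. The centralized optimum and the memoryless loss

**Proposition 1.** *Under (A1)–(A3),*

$$J_c=\frac{as^2}{2\varepsilon}+O(\log(1/\varepsilon)).$$

*This cost is attained when $R_1$ transmits whenever it can, and a non-empty $R_2$ transmits exactly when $N_1<k$. Here $k=\lceil C\log(1/\varepsilon)\rceil$, with $C$ large enough.*

**Proposition 2.** *Under (A1) and (A2), the policy in which both relays transmit whenever they can has cost $c_1s^2/(2\varepsilon)+O(1)$. If (A3) fails, this is $J_c+O(1)$.*

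Thus, given (A1) and (A2), an unbounded gap can occur only under (A3).

**Theorem 1.** *Under (A1)–(A3), there is $\delta_0>0$, independent of the weights, such that*

$$1+\delta_0\frac ba\le\liminf_{\varepsilon\to0}\frac{J_m}{J_c}\le\limsup_{\varepsilon\to0}\frac{J_m}{J_c}\le1+\frac ba .$$

*Proof.* See Appendix B for all three statements. ∎

## 4. Delay analysis: General status protocols

### 4.1. A Brownian control problem

Let $B$ be a standard Brownian motion. Call a pair $(f,\tau)$ *admissible* if $f$ is a continuous deterministic function, $\tau$ is a bounded stopping time of $B$, and $f(t)+B_t\ge0$ for $t<\tau$. Define

$$g=\inf\frac{1+E\int_0^\tau(f(t)+B_t)\,dt}{E\tau}, \tag{3}$$

where the infimum is over admissible pairs with $E\tau>0$.

Here $B$ represents the private arrivals at $R_1$, and $f$ represents the control exerted by $R_2$. The time $\tau$ represents the next silent slot of $R_1$, which costs one unit. The function $f$ is deterministic because, until that slot, $R_2$ learns nothing about $B$ except that the slot has not yet occurred.

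**Lemma 3.** $1<(8\pi/25)^{1/3}\le g\le6^{1/3}$.

Let $S_k$ be the sum of $k$ independent copies of $X_{1,n}-\widehat\lambda_1$. For a spatial scale $h$, we always write $\ell=h^2/\sigma^2$ for the corresponding time scale.

**Lemma 4.** *Fix $\Lambda,\eta>0$. The following holds for all sufficiently large $h$. Let $(f_k)$ be any real sequence, and let $\nu$ be a stopping time of $S$ with $1\le\nu\le\Lambda\ell$ and $f_k+S_k\ge0$ for $k<\nu$. Then*

$$E\sum_{k=0}^{\nu-1}(f_k+S_k-gh)\ge-(1+\eta)h\ell .$$

*Proof.* See Appendix C for both lemmas. ∎

### 4.2. The main result

**Theorem 2.** *Under (A1)–(A3),*

$$\lim_{\varepsilon\to0}\varepsilon^{2/3}(J_s-J_c)=g\,\Gamma(4/3)\Big(\frac{ab^2\kappa\sigma^2s^2}{2}\Big)^{1/3}=gK .$$

*Furthermore:*

1. *The limit is unchanged if the status bits are removed from the public history, while the transmitter sets and acknowledgments are kept.*
2. *A cost of $J_c+O(\varepsilon^{-2/3})$ is attained by a protocol in which $R_1$ transmits whenever it can, and $R_2$ uses only the status bit, its own queue length and a timer.*

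*Proof.* The lower bound is proved in Appendix D. The protocols are described next and analyzed in Appendices E and F. ∎

**Remark 1.** Proposition 1 also uses only one bit per slot. Replacing $1\{N_1\ge1\}$ by $1\{N_1\ge k\}$ therefore reduces the smallest possible excess from order $\varepsilon^{-2/3}$ to $O(\log(1/\varepsilon))$.

### 4.3. Description of the protocols

Both protocols work in blocks. Relay $R_1$ transmits whenever it can, except for the reports described below. A block begins with a slot in which $R_1$ is empty and $R_2$ is silent.

Let $v=wN_2$ be the workload at the start of that slot, and put $v_0=\varepsilon^{-3/5}$. If $v<v_0$, the block continues directly with Step 3. Otherwise $R_2$ sets $h=\lceil H(v)\rceil$ and all three steps are executed.

- **Step 1 (refill).** $R_2$ transmits for $h$ slots and is then silent for one slot. If transmitter sets are observed, this announces $h$.
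- **Step 2 (hold).** The relays keep $N_1$ of order $h$ by one of the two rules below.
- **Step 3 (drain).** $R_2$ is silent. The first slot in which $R_1$ is empty begins the next block.

**The timer rule.** For $h^2$ slots, a non-empty $R_2$ transmits with probability $\alpha_0$. The step ends early, before the slot in question, if the status bit shows that $R_1$ is empty.

**The reporting rule.** Its parameters are an admissible pair $(f,\tau)$ with $f$ bounded and Lipschitz and $\tau\le\Lambda$, a number $R$, and an integer $r$.

Both relays maintain an estimate $Z$ of $N_1$. It is zero at the start of the block and changes by $\widehat\lambda_1+Y_{1,n}-D_{1,n}$ in slot $n$. Only $R_1$ knows the error $G=N_1-Z$.

The hold step consists of $r$ rounds. Slot $k$ of a round is *open* if $Z\le hf(k/\ell)$, and a non-empty $R_2$ transmits exactly in the open slots. The open slots are labeled cyclically by the multiples of $\sqrt h$ in $[-Rh,Rh]$.

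In each round, $R_1$ builds a Brownian motion from its own arrivals, as explained in Appendix C. When this motion reaches time $\tau$, relay $R_1$ selects the label nearest to $G$ and stays silent in the next open slot with that label.

The round ends with the first slot in which $R_1$ is silent for any reason, or after $\lceil(\Lambda+1)\ell\rceil$ slots. If $R_1$ was silent in an open slot, its label is added to $Z$.

This protocol needs no status bits. In Step 3, relay $R_2$ recognizes the start of a block from the silence of $R_1$.

## 5. Numerical results

We evaluate the asymptotic formulas for equal weights, independent decoding events and no source traffic. Take

$$\mu_1=0.9,\quad \mu_2=0.3,\quad m_1=0.45,\quad m_2=0.25,\quad \lambda_1=0.675 .$$

Then $w=1.8$, $\kappa=0.36$, $a=5/9$, $b=4/9$, $\sigma^2\approx1.131$, $s^2\approx2.059$ and $K\approx0.320$.

**Table 2. Mean total backlog as $\varepsilon\to0$, with rounded coefficients**

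| Policy | Mean backlog |
|---|---|
| Both relays always transmit | $1.029/\varepsilon+O(1)$ |
| Best status protocol | $0.572/\varepsilon+(0.320g+o(1))\,\varepsilon^{-2/3}$ |
| Threshold bit, or centralized optimum | $0.572/\varepsilon+O(\log(1/\varepsilon))$ |

The ratio of the second term to the first decays only like $\varepsilon^{1/3}$. At $\varepsilon=0.01$ it lies between 12% and 22%. This compares terms of the expansion and is not a finite-load guarantee.

Both channels tabulated in [1] satisfy (A1). For success probabilities $0.96$ alone and $0.5$ together, (A3) holds when $c_1/c_2\ge1.09$. For $0.99$ and $0.83$, it holds when $c_1/c_2\ge5.19$.

## 6. Conclusions and future work

Under (A1)–(A3), the excess over centralized control is of order $\varepsilon^{-1}$ for memoryless adaptation and is asymptotic to $gK\varepsilon^{-2/3}$ for the best status protocol. With a threshold bit it is at most logarithmic.

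We have not found a closed form for $g$. If transmitter sets are not observed, Theorem 2 gives the exact order and a lower bound on the constant, but not its value. The corner $(m_1,m_2)$ of the capacity region and networks with more relays also remain open.

## Appendix A. Proof of Lemmas 1 and 2

Write $\mathcal DF$ for the expected one-slot increment of $F(N_1,N_2)$, given the queues and the transmitter set.

**Lemma 1.** Since $J<\infty$, the averaged laws are tight, and Fatou's lemma gives the inequality in (2). The workload falls by at most $1+w$ per slot, so $\sum_{t=n}^{2n}EV_t=O(n)$ implies $EV_n=o(n)$.

For Lipschitz $F$, the function $\mathcal DF$ is bounded, and telescoping gives $E_\pi\mathcal DF=0$. The same holds for the squares of $V$, $N_1$ and $N_2$. To see this, continue $x^2$ linearly beyond a large level and use dominated convergence with the bound $C(1+V)$. Therefore

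$$E_\pi U=\varepsilon,\qquad E_\pi\mathcal DN_1=0,\qquad 2\varepsilon E_\pi V=E_\pi q+2E_\pi[VU].$$

When $R_1$ transmits, $\mathcal DN_1=(\mu_1-m_1)(1\{R_2\in\mathcal T\}-\alpha_0)$. Otherwise $U\ge\kappa$. Hence, for a constant $k_0$,

$$q=s^2+k_0\,\mathcal DN_1+O(\varepsilon+U). \tag{4}$$

Thus $E_\pi q=s^2+O(\varepsilon)$, which proves (1) and (2).

Now let $F$ be $V$ or $N_1$. Its increment $\Delta F$ contains the independent summand $X_{1,n}$, so the conditional mean of $\min\{(\Delta F)^2,1\}$ is at least $\delta$. Combine $e^{-x}\ge1-x+\min\{x^2,1\}/3$ with $E_\pi\mathcal De^{-zF}=0$ to obtain

$$E_\pi e^{-zF}\le\frac Cz\,E_\pi[e^{-zF}\mathcal DF],\qquad 0<z\le1. \tag{5}$$

Since $\mathcal DV\le U$, we get $E_\pi e^{-zV}\le C\varepsilon/z$. Taking $z=1/x$ gives the last assertion.

**Lemma 2.** The hypothesis gives $E_\pi[VU]=o(1)$ and $\varepsilon E_\pi N_1=o(1)$. Fix $z>0$ and let $\phi=e^{-z\varepsilon V}$. Taylor expansion yields

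$$\mathcal D\phi=\phi\big[z\varepsilon(\varepsilon-U)+z^2\varepsilon^2q/2+O(\varepsilon^3)\big],\qquad \mathcal D(N_1\phi)=\phi\,\mathcal DN_1+O(\varepsilon(N_1+1)).$$

The second relation and (4) give $E_\pi[\phi q]=s^2E_\pi\phi+o(1)$. Since $1-z\varepsilon V\le\phi\le1$, we also have $E_\pi[\phi U]=\varepsilon(1-o(1))$. The first relation now gives

$$E_\pi\phi\to(1+zs^2/2)^{-1},$$

which is the claimed convergence in law. By (1), $\varepsilon E_\pi V$ is bounded. The moment of order $1/3$ of $\varepsilon V$ therefore converges to $\Gamma(4/3)(s^2/2)^{1/3}$. ∎

## Appendix B. Proof of Propositions 1 and 2 and Theorem 1

Every policy satisfies

$$EV_n^2+2\varepsilon\sum_{t<n}EV_t\le Cn+2\sum_{t<n}E[V_tU_t],\qquad \sum_{t<n}EU_t=\varepsilon n+EV_n. \tag{6}$$

Under the policies of the two propositions, the queues form a Markov chain that can reach the empty state from every state. If $J<\infty$, this chain is positive recurrent and (2) is an equality.

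**Proposition 1.** The lower bound is (2). Under the threshold policy, $N_1$ has drift $\lambda_1-\mu_1<0$ whenever $N_1\ge k$, so its time-averaged mean is at most $k+C$.

A loss in slot $t\ge k$ requires $N_{1,t}=0$, and then $N_1<k$ in the preceding $k-1$ slots. Suppose also that $N_{2,t}>C_1k$, where $C_1$ is a large constant. Then either $R_2$ received more than $C_1k$ packets in those slots, or it transmitted in all of them. In the second case, the arrivals at $R_1$ in those slots did not exceed its potential departures under joint transmission.

Since $\lambda_1>m_1$, Chernoff's bound shows that these two events on the arrival and channel variables have total probability at most $Ce^{-\delta k}$. They are independent of $V_{t-k+1}$, and $V_{t-k+1}\le V_t+Ck$. With the constant in $k$ large enough, we obtain

$$E[V_tU_t]\le wC_1k\,EU_t+\varepsilon^2(EV_t+1).$$

By (6), $J<\infty$. By (1), $E_\pi[VU]=O(\varepsilon k)$. Hence $E_\pi\Xi=O(k)$.

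**Proposition 2.** Whenever $N_2>0$, its drift is at most $\lambda_2-m_2\le-(1-\alpha_0)m_2$. Its time-averaged mean is therefore $O(1)$. Since $VU\le CN_2$, (6) gives $J<\infty$.

Whenever $N_2>0$, the drift of $N_1$ is at least $\lambda_1-m_1>0$. For a small fixed $z$, it follows that

$$\mathcal D(N_2e^{-zN_1})\le(C-\delta N_2)e^{-zN_1}.$$

Take stationary expectations and split according to whether $N_2\le2C/\delta$. This gives $E_\pi[N_2e^{-zN_1}]\le C'E_\pi e^{-zV}=O(\varepsilon)$.

Since $VU\le CN_2e^{-zN_1}$, (1) gives $E_\pi V=s^2/(2\varepsilon)+O(1)$, and the cost formula follows. If (A3) fails, then $c_1N_1+c_2N_2\ge c_1V$, so (1) gives the matching lower bound for every policy.

**Theorem 1.** The upper bound follows from the two propositions. By (2), it remains to show that $E_\pi N_1\ge\delta/\varepsilon$ for every memoryless policy with $J<\infty$, where $\delta$ does not depend on the weights.

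By Lemma 1, choose $\delta_1>0$ with $\pi(V\le2\delta_1/\varepsilon)\le1/8$. If $\pi(wN_2\le\delta_1/\varepsilon)\ge1/4$, then $\pi(N_1\ge\delta_1/\varepsilon)\ge1/8$ and we are done.

Otherwise $E_\pi N_2\ge\delta/\varepsilon$. Since $\pi(N_1=0)\le\varepsilon/\kappa$, both queues are non-empty with probability at least $1/2$ for small $\varepsilon$.

Let $d_1,d_2$ be the drifts, and $u$ the mean loss, when both queues are non-empty. Then $d_1+wd_2=u-\varepsilon$, and (1) gives $u\le2\varepsilon$. Because $\alpha_i^*\ge\alpha_i$ and $\mu_i\ge m_i$, the drift of $N_i$ is at most $d_i$ whenever $N_i>0$.

The identity $E_\pi\mathcal D(N_2^2)=0$ gives $0\le2d_2E_\pi N_2+C$, so $d_2\ge-C\varepsilon$. Hence $d_1\le C\varepsilon$. Now (5) gives

$$E_\pi e^{-zN_1}\le\frac Cz\big(d_1^++\lambda_1\pi(N_1=0)\big)\le\frac{C\varepsilon}{z}.$$

Taking $z$ to be a large multiple of $\varepsilon$ shows that $\pi(N_1>\delta/\varepsilon)\ge1/2$. ∎

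## Appendix C. Proof of Lemmas 3 and 4

**Lemma 3.** Take $f\equiv x$, and let $\tau$ be the exit time of $B$ from $(-x,2x)$. Then $E\tau=2x^2$ and

$$E\int_0^\tau(x+B_t)\,dt=xE\tau+EB_\tau^3/3=8x^3/3 .$$

For $x^3=3/4$, the ratio in (3) is $6^{1/3}$. Truncating $\tau$ proves the upper bound.

Now let $(f,\tau)$ be admissible, with $\bar\tau=E\tau>0$. For $t>u>0$, conditioning on the path up to time $t-u$ gives

$$P(\tau>t,\ f(t)+B_t\le x)\le P(\tau>t-u)\,\frac{x}{\sqrt{2\pi u}} .$$

Integrating over $t$ and minimizing over $u$,

$$E\int_0^\tau1\{f(t)+B_t\le x\}\,dt\le\min_{u>0}\Big(u+\frac{x\bar\tau}{\sqrt{2\pi u}}\Big)=\bar\tau\Big(\frac x{x_0}\Big)^{2/3},\qquad x_0^2=\frac{8\pi\bar\tau}{27}.$$

Integrating the complementary bound over $0\le x\le x_0$ gives $E\int_0^\tau(f+B)\,dt\ge2\bar\tau x_0/5$. The ratio in (3) is thus at least $1/\bar\tau+x_0/5+x_0/5$. By the inequality of arithmetic and geometric means, this is at least $(8\pi/25)^{1/3}$.

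**The embedding.** Skorokhod's theorem [16] states that a centered law of variance one is the law of Brownian motion at a stopping time of mean one. Repeating this construction and rescaling gives stopping times $\theta_k$ with $S_k=hB_{\theta_k}$. By the law of large numbers and path continuity, for each fixed $\Lambda$,

$$\max_{k\le\Lambda\ell}|\theta_k-k/\ell|\to0,\qquad \max_{k\le\Lambda\ell}|S_k/h-B_{k/\ell}|\to0 \tag{7}$$

in probability as $h\to\infty$.

Relay $R_1$ can generate this coupling online. After each own arrival count, it samples the next piece of the Brownian path from its conditional law given the endpoint. After $k$ slots it knows $B$ on $[0,\theta_k]$, and hence knows whether $\tau\le\theta_k$.

**Lemma 4.** Fix $R>1$ and $\zeta\in(0,1)$. Let $\mathcal G$ be the event on which the following hold:

- $|\theta_k-k/\ell|\le\zeta$ for all $k\le\Lambda\ell$;
- $|B|\le R-1$ on $[0,\Lambda]$;
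- the linear interpolation of the points $(k/\ell,S_k/h)$ is within $\zeta$ of $B$ on $[0,\Lambda]$.

Let $f$ be $\zeta$ plus the linear interpolation of the points $(k/\ell,\min\{f_k/h,R\})$. Set

$$\tau=\min\big\{\theta_\nu,\ \Lambda,\ \inf\{t:f(t)+B_t<0\}\big\}.$$

This pair is admissible, so (3) gives $E\int_0^\tau(f+B-g)\,dt\ge-1$.

On $\mathcal G$ we have $f+B\ge0$ on $[0,(\nu-1)/\ell]$, and $f+B\le2R$ on $[0,\Lambda]$. If $1/\ell\le\zeta$, it follows that $|\tau-\nu/\ell|\le\zeta$. Integrating the interpolations gives

$$\int_0^\tau(f+B-g)\,dt-\frac1{h\ell}\sum_{k<\nu}(f_k+S_k-gh)\le\zeta(2\Lambda+4R+g).$$

Outside $\mathcal G$, the same difference is at most $\Lambda(R+1+g+B^*)$, where $B^*=\max_{t\le\Lambda}|B_t|$.

Choose $R$ so that the expectation of this last bound on $\{B^*>R-1\}$ is below $\eta/3$. Next choose $\zeta$ with $\zeta(2\Lambda+4R+g)<\eta/3$. By (7), the rest of $\mathcal G^c$ contributes less than $\eta/3$ for large $h$. None of these choices depends on $(f_k)$ or $\nu$. ∎

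## Appendix D. Proof of the lower bound in Theorem 2

By (2) and Proposition 1, it suffices to prove that $\liminf\varepsilon^{2/3}E_\pi\Xi\ge gK$ along any sequence of status protocols with finite cost. We may assume $E_\pi\Xi=O(\varepsilon^{-2/3})$, so Lemma 2 applies.

Fix a small $\eta>0$ and put $M=\lfloor\eta^{-2}\varepsilon^{-4/3}\rfloor$. Consider the window of slots $n,\dots,n+M-1$. Condition on the past $\mathcal F_n$, and suppose that $\eta\le\varepsilon V_n\le1/\eta$. Set $h=(1-\eta)H(V_n)$. Then $h\to\infty$ and $\ell/M\le C\eta$, and $M\le\Lambda\ell$ for a constant $\Lambda=\Lambda(\eta)$.

**Step 1: the segments between silent slots.** Let $W$ be the number of slots in the window in which $R_1$ is silent. Start a segment at $n$ and at each later silent slot of $R_1$ in the window. There are at most $W+1$ segments.

Consider a segment starting at time $t$. Condition on the own arrivals at $R_1$ before $t$, on the entire sequences $\omega$ and $X_2$, and on all randomization variables. The only remaining randomness is the walk

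$$S_k=\sum_{j<k}(X_{1,t+j}-\widehat\lambda_1),$$

whose law is unchanged. The length $\nu$ of the segment is a stopping time of $S$.

On $\{\nu>k\}$, relay $R_1$ is non-empty and transmits in slots $t+1,\dots,t+k$. By induction on the slots, the public history and the decisions of $R_2$ are therefore constant on this event. So are the departures from $R_1$. Hence there is a deterministic sequence $(f_k)$ with

$$N_{1,t+k}=f_k+S_k\qquad\text{for }k<\nu .$$

Apply Lemma 4 to each segment and add the results:

$$E\Big[\sum_{t=n}^{n+M-1}N_{1,t}+(1+\eta)h\ell\,(W+1)\,\Big|\,\mathcal F_n\Big]\ge ghM. \tag{8}$$

**Step 2: the price of a silent slot.** Let $\mathcal B$ be the event that $V_t<(1-\eta)V_n$ somewhere in the window. The total negative drift of $V$ is at most $\varepsilon M=o(1/\varepsilon)$, whereas $\eta V_n\ge\eta^2/\varepsilon$. Burkholder's inequality for the eighth moment of the martingale part of $V$ gives

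$$P(\mathcal B\mid\mathcal F_n)=O\big((M\varepsilon^2)^4\big)=O(\varepsilon^{8/3})=o(1/\ell).$$

Outside $\mathcal B$, every silent slot of $R_1$ satisfies

$$\frac{aV_tU_t}{\varepsilon}\ge(1-\eta)\frac{a\kappa V_n}{\varepsilon}\ge b(1+\eta)h\ell .$$

Using $W\le M$ on $\mathcal B$, we deduce from (8) that

$$E\Big[\frac1M\sum_{t=n}^{n+M-1}\Xi_t\,\Big|\,\mathcal F_n\Big]\ge(g-C\eta-o(1))\,bH(V_n), \tag{9}$$

where $C$ does not depend on $\eta$.

**Step 3: averaging.** For fixed $\varepsilon$ and $\eta$, the variables $\Xi_t$ in these windows have uniformly bounded conditional second moments. We may therefore truncate them at a sufficiently high level, which changes the left side of (9) by at most one. Average over $n$ and pass to $\pi$ to obtain

$$E_\pi\Xi+1\ge(g-C\eta-o(1))\,b\,E_\pi\big[H(V);\ \eta\le\varepsilon V\le1/\eta\big].$$

Multiply by $\varepsilon^{2/3}$, apply Lemma 2, and let $\eta\to0$. ∎

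## Appendix E. The cost of a block protocol

In this appendix and the next, $o(\cdot)$ refers to $\varepsilon\to0$, uniformly over $v\ge v_0$. In that range,

$$h\to\infty,\qquad h/v\to0,\qquad \varepsilon h^2/v\to0 .$$

Constants may depend on the parameters of the hold rule, except for $C_0$ below. Both rules have the following properties, which are verified in Appendix F.

- **(H1)** The hold step lasts at most $Ch^2$ slots, and $R_1$ is silent in at most $C$ of them.
- **(H2)** The maximum of $N_1$ over the hold step, including its end, has $L^2$ norm at most $Ch$.

**Estimates for one block.** Since $h=o(v)$, relay $R_2$ has enough packets for the refill. During the refill, $N_1$ dominates a random walk with drift $\lambda_1-m_1>0$. Thus it is zero after $j$ slots with probability at most $e^{-\delta j}$. At the end of the refill it has $L^2$ norm $O(h)$, and it exceeds $(\lambda_1-m_1)h/2$ with probability $1-o(1)$.

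The drain has no loss. If it starts from $x$ packets, its sum of $N_1$ and the square of its length both have mean $O(x^2+1)$, because the drift is $\lambda_1-\mu_1<0$.

Consequently, outside the hold step, the sum of $N_1$ has mean $O(h^2)$. The total loss there has bounded second moment, and its mean is at most a constant $C_0$ that does not depend on the hold rule.

The block length has $L^2$ norm $O(h^2)$. Decomposing $V$ into drift and martingale, Doob's inequality gives

$$\big\|\max_{\text{block}}|V_t-v|\big\|_2\le C(\varepsilon h^2+h)=o(v). \tag{10}$$

Since $wN_2=V-N_1$, (10) and (H2) show that $R_2$ stays non-empty during the hold step with probability $1-o(1)$.

Let $T$ be the length of the hold step, $Q$ its sum of $N_1$, and $L$ its total loss.

**Lemma 5.** *Suppose that (H1) and (H2) hold, that $ET\ge\delta h^2$, and that for a constant $\gamma$,*

$$EQ+\frac{EL+C_0}{\kappa}\,h\ell\le(\gamma+o(1))\,h\,ET. \tag{11}$$

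*Then the block protocol has $J\le J_c+(\gamma K+o(1))\varepsilon^{-2/3}$.*

*Proof.* All sums are over one block. By (10), the Cauchy–Schwarz inequality and (H1),

$$E\sum V_tU_t\le(EL+C_0+o(1))v,\qquad E\sum H(V_t)\ge(1-o(1))hET,\qquad E\sum V_t\ge\delta vh^2. \tag{12}$$

We first prove stability. The workloads at the starts of blocks form a Markov chain. If $v'$ is its next value, then for fixed small $\varepsilon$ and all large $v$,

$$Ev'^2-v^2\le-2\varepsilon E\sum V_t+Cv+Ch^2\le-\varepsilon E\sum V_t .$$

Summing this drift inequality shows that the chain reaches, and returns to, a finite set with finite expected time and accumulated workload. From any state, every sufficiently large state can be reached in one block, through a batch arrival at $R_2$ in the last slot. There is therefore a unique closed class, and it is positive recurrent. The protocol is regenerative with $J<\infty$. By the renewal-reward theorem, inequalities between expected block sums pass to $\pi$.

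For $v\ge v_0$, the definition of $h$ gives $av/\varepsilon\le bh\ell/\kappa$. Hence (11) and (12) imply

$$E\sum\Xi_t\le(\gamma+o(1))\,b\,E\sum H(V_t).$$

For $v<v_0$, the only loss is in the first slot, so $E\sum\Xi_t\le C+(av_0/\varepsilon)E\sum U_t$. Since $E_\pi U=\varepsilon$, the two bounds give

$$E_\pi\Xi\le(\gamma+o(1))\,bE_\pi H(V)+C+av_0. \tag{13}$$

By (1) and Jensen's inequality, $E_\pi H(V)\le C(\varepsilon^{-2}+E_\pi\Xi/\varepsilon)^{1/3}$. Substituting this in (13) gives $E_\pi\Xi=O(\varepsilon^{-2/3})$, so Lemma 2 applies to the right side of (13). Since $v_0=o(\varepsilon^{-2/3})$, the claim follows from (2). ∎

## Appendix F. Proof of the upper bounds in Theorem 2

### F.1. The timer rule

Property (H1) holds by construction, and $L=0$. The drift of $N_1$ is zero while $R_2$ is non-empty, and negative otherwise. Doob's inequality therefore gives (H2) and $EQ\le Ch^3$.

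With probability $1-o(1)$, the hold step starts with $N_1\ge(\lambda_1-m_1)h/2$ and $R_2$ stays non-empty. For small $\delta$, the martingale part of $N_1$ falls by this amount within $\delta h^2$ slots with probability at most $1/4$. Thus $ET\ge\delta h^2/2$, and (11) holds for some finite $\gamma$. Lemma 5 proves assertion 2 of the theorem.

### F.2. The reporting rule

**Choice of parameters.** Fix $\eta>0$ and take an admissible pair with $\tau\le\Lambda$ whose ratio in (3) is below $g+\eta$. Stop also when $|B|$ reaches $R-1$. By dominated convergence, the ratio remains below $g+\eta$ if $R$ is large.

Replace $f$ on $[0,\Lambda]$ by a Lipschitz function between $f+\eta$ and $f+2\eta$, and extend it as a constant. The resulting pair satisfies

$$f+B\ge\eta\ \text{ and }\ |B|\le R-1\ \text{ on }[0,\tau],\qquad 1+E\int_0^\tau(f+B)\,dt\le(g+3\eta)E\tau. \tag{14}$$

Finally, choose $r$ with $C_0/(\kappa rE\tau)\le\eta$.

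**Properties (H1) and (H2).** Property (H1) holds by construction. The error $G$ is a centered random walk plus at most $r$ corrections, each of size at most $Rh$. Hence $\|\max|G|\|_2\le Ch$.

In an open slot, $N_1\le Ch+|G|$. In any other slot, the drift of $N_1$ is negative unless $R_1$ is silent, which happens at most $r$ times. At any time, look back to the last open slot or to the start of the step. This bounds $N_1$ by the sum of its initial value, $Ch+\max|G|$, and twice the maximum modulus of its martingale part. Doob's inequality gives (H2).

**One round.** Let $\delta_2=\min\{\eta,(\lambda_1-m_1)/2\}$. Suppose that the round starts with

$$N_1\ge(\delta_2-o(1))h,\qquad G=o(h). \tag{15}$$

Here and below, the estimates hold in probability. Condition (15) holds for the first round, because the refill takes only $h+1$ slots. By Appendix E, we may disregard the event that $R_2$ empties.

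Until the round ends, the tracking error $Z-hf(k/\ell)$ has bounded increments. The target $hf(k/\ell)$ moves by $O(1/h)$ per slot, and $m_1<\lambda_1<\mu_1$. The drift of the tracking error is therefore at least $\delta$ when the error is non-positive, and at most $-\delta$ when it is positive.

Apply Azuma's inequality and a union bound over the $O(h^4)$ time intervals. With probability $1-o(1)$, the martingale part changes by at most $\sqrt h+\delta j/2$ on every interval of $j$ slots. The initial tracking error is $O(h)$, by (H2). We obtain three facts.

1. The tracking error stays between zero and its initial value, up to $O(\sqrt h)$.
2. After the first $h^{3/2}$ slots, it is $O(\sqrt h)$.
3. Any $h^{3/2}$ consecutive slots of the round contain at least $h$ open slots. Otherwise $Z$ would fall by order $h^{3/2}$, contrary to the first fact.

By (7) and (15), $G=hB_{k/\ell}+o(h)$ uniformly over the round. Thus $N_1\ge(\delta_2-o(1))h$ during the first $h^{3/2}$ slots, and afterwards

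$$N_1/h=f(k/\ell)+B_{k/\ell}+o(1). \tag{16}$$

By (7), $R_1$ selects its label at slot $\ell\tau+o(\ell)$. There are $O(\sqrt h)$ labels, so the third fact shows that the selected one appears within a further $h^{3/2}=o(\ell)$ slots.

By (14), (16) and path continuity, $R_1$ stays non-empty until then. The round therefore ends with the intended report, and its total loss is $\kappa$.

At the time of selection, $|G|\le Rh$, so the label is within $\sqrt h$ of $G$. The error changes by $o(h)$ during the wait. Hence (15) holds again at the start of the next round.

**Conclusion.** By induction, these estimates hold in all $r$ rounds. Properties (H1) and (H2) give uniform integrability, so

$$\frac{ET}{\ell}\to rE\tau,\qquad \frac{EQ}{h\ell}\to rE\int_0^\tau(f+B)\,dt,\qquad EL\to r\kappa .$$

By (14) and the choice of $r$, condition (11) holds with $\gamma=g+4\eta$. Lemma 5 gives

$$\limsup_{\varepsilon\to0}\varepsilon^{2/3}(J_s-J_c)\le(g+4\eta)K .$$

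Let $\eta\to0$. Together with Appendix D, this proves the limit in Theorem 2. The reporting protocol uses no status bits, so assertion 1 follows as well. ∎
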